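# When Mixup Stops Improving Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Deng, Kawaguchi and Zou proved that Mixup lowers the population expected calibration error (ECE) of a linear classifier on high-dimensional Gaussian data. We determine how far from Gaussian the data can be. For whitened data with Gaussian-like low-order statistics, the guarantee survives whenever the ratio of intrinsic to ambient dimension exceeds one half. No density is needed. The ratio is sharp: we construct a smooth generator from $\mathbb R^p$ to $\mathbb R^{2p+1}$, with Lipschitz inverse, on which every Beta mixing law with rational parameters raises the ECE. For independent features, a typical mixing strength works down to ratio one quarter, which is also sharp. Between the two thresholds, Mixup can calibrate a classifier that no temperature scaling can. Finally, binned ECE needs no dimension assumption when there are $o(\sqrt n)$ bins, and this bound cannot be improved.

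## 1 Introduction

A classifier is calibrated if its confidence matches its chance of being right. Mixup (H. Zhang et al., 2018), which trains on convex combinations of examples, often improves calibration in experiments (Thulasidasan et al., 2019). L. Zhang et al. (2022) explained this for two Gaussian classes when the dimension $d$ is comparable to the sample size $n$. Estimation noise makes Fisher's rule overconfident, and Mixup shrinks it. They also treated inputs $x=g(z)$ generated from a Gaussian latent vector $z\in\mathbb R^p$. There they assumed that the learner approximately inverts $g$, so the classifier again sees Gaussian data. We ask what happens when it does not.

Our **first contribution** is a sharp dimension threshold for their guarantee. If $d\le(2-\varepsilon)p$, Mixup on the raw, whitened inputs has the same limiting ECE as on Gaussian data. At $d=2p+1$ its effect can be reversed.

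Our **second contribution** concerns a cross term in the Mixup estimator that is negligible for Gaussian data. For independent features, this term lowers the threshold on the dimension ratio from $1/2$ to exactly $1/4$ at typical mixing strengths.

Our **third contribution** finds the resolution at which non-Gaussian behavior can first be seen, namely $\sqrt n$ bins.

**Outline of the paper.** Section 2 fixes notation. Sections 3, 4 and 5 present the three contributions, and Section 6 discusses their limits. All proofs are in the Appendix.

### 1.1 Related Work

The closest results are Theorems 3.1 and 3.5 of L. Zhang et al. (2022). Other high-dimensional calibration formulas also assume Gaussian features (Bai et al., 2021; Clarté et al., 2022; Li and Sur, 2025). Li and Sur, who study a different model, leave non-Gaussian features to future work. Chidambaram and Ge (2024) separate a variant of Mixup from temperature scaling for interpolating models, by a different mechanism from ours.

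Universality of test error (Montanari and Saeed, 2022) rests on weak convergence of scores, which does not control ECE. Indeed, ECE is discontinuous (Błasiok et al., 2023) and can far exceed its binned version (Kumar et al., 2019). Chidambaram et al. (2024) show that an arbitrarily small perturbation of a predictor can raise its ECE to its $L^1$ distance from the Bayes posterior. In our examples the trained classifier reaches that value by itself.

Projections in a uniformly random direction are known to be regular (Marstrand, 1954; Klartag, 2007). A trained direction, however, shares the arithmetic structure of the data. Our examples adapt the lattice neighborhoods of Falconer (1985); see also Example 1.13 of Orponen, de Saxcé and Shmerkin (2023). Our positive results use a high-dimensional form of a bilinear estimate of Bourgain (2010, Theorem 7) and a dilation argument in the style of Halász (1977). Section 4 also uses the Fourier decay theorem of Orponen et al.

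## 2 Preliminaries

### 2.1 Notations

The training set $S$ consists of $n$ independent copies of $(x,y)\in\mathbb R^d\times\{\pm1\}$, with $y$ uniform. The law may depend on $n$, and $d/n\to\kappa\in(0,\infty)$. We write $w=yx$ and $s(u)=1/(1+e^{-2u})$. A bar denotes a training average, and $\hat\mu$ is the characteristic function of a measure $\mu$. Constants $c,C>0$ do not depend on $n$. "With high probability" means with probability $1-o(1)$ over $S$.

### 2.2 Mixup

We use the estimator of L. Zhang et al. For a random mixing weight $\lambda\in[0,1]$, it is
$$
\hat\theta_t=\frac1{n^2}\sum_{i,j}\mathbb E_\lambda\big[(\lambda x_i+(1-\lambda)x_j)(\lambda y_i+(1-\lambda)y_j)\big]=(1-t)\bar w+t\,\bar y\,\bar x .
$$
Here $t=2\mathbb E[\lambda(1-\lambda)]\in[0,1/2]$ is the *mixing strength*, and $t=0$ means no Mixup. For $\mathrm{Beta}(\alpha,\beta)$,
$$t=\frac{2\alpha\beta}{(\alpha+\beta)(\alpha+\beta+1)}.$$
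Every $t\in(0,1/2)$ arises in this way, and rational parameters give rational $t$.

### 2.3 Calibration for classification

The prediction is $\hat y=\operatorname{sgn}(\hat\theta_t^\top x)$, with confidence $\hat p=s(|\hat\theta_t^\top x|)$. For fixed $S$ and a fresh test point,
$$\mathrm{ECE}(t)=\mathbb E\,\big|\mathbb P(\hat y=y\mid\hat p)-\hat p\big| .$$
For a partition of $[1/2,1]$ into intervals $I_1,\dots,I_B$, the binned version is
$$\mathrm{ECE}_B(t)=\sum_{j\le B}\big|\mathbb E[(1\{\hat y=y\}-\hat p)1\{\hat p\in I_j\}]\big| .$$

## 3 Calibration beyond Gaussian Data

### 3.1 Problem set-up

**Definition 3.1 (Gaussian-like model).** A model is *Gaussian-like* if there are vectors $\theta$ with $\|\theta\|\to r\in(0,\infty)$ such that, given either value of $y$, the noise $\xi=w-\theta$ satisfies:

1. $\mathbb E\xi=0$, $\|\mathbb E\xi\xi^\top-I\|_{\rm op}\to0$, and $\mathbb E(u^\top\xi)^4\le C$ for all unit vectors $u$.
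2. $\|\xi\|^2/d\to1$ in probability, and $\theta^\top\xi\to N(0,r^2)$ in law.

**Definition 3.2 (Dimension ratio).** A model has *dimension ratio* $\delta\in(0,1]$ if, for some constant $L$,
$$\mathbb P(\|x-a\|\le\epsilon\sqrt d\mid y)\le(L\epsilon)^{\delta d}\qquad\text{for all }a\in\mathbb R^d,\ \epsilon>0 .$$

Let $U\sim N(r^2,r^2)$ and $Z\sim N(0,1)$ be independent. Put $V=U+\sqrt\kappa Z$ and $\rho=r^2/(r^2+\kappa)$. Three limiting curves will appear:
$$
\begin{aligned}
\mathcal E(t)&=\mathbb E\,|s(\rho V)-s((1-t)V)|,\\
\mathcal W(t)&=\mathbb E\,|s(U)-s((1-t)V)|,\\
\mathcal R(t)&=\mathbb E\,[1-s((1-t)V)].
\end{aligned}
$$
The first is the limiting ECE for Gaussian data.

**Proposition 3.1.**

(a) $\mathcal E$ is strictly decreasing on $[0,1-\rho]$, and $\mathcal E(1-\rho)=0$.

(b) $\mathcal R$ is strictly increasing on $[0,1/2]$. So is $\mathcal W$ if $r^4\ge40(r^2+\kappa)$.

(c) Every Gaussian-like model has $\mathcal E(t)-o_P(1)\le\mathrm{ECE}(t)\le\mathcal R(t)+o_P(1)$.

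### 3.2 Mixup helps above half the dimension

**Theorem 3.1.** *In a Gaussian-like model with dimension ratio $\delta>1/2$, every deterministic sequence $t_n\in[0,1/2]$ satisfies*
$$\mathrm{ECE}(t_n)=\mathcal E(t_n)+o_P(1).$$

Every fixed strength $0<t\le1-\rho$ therefore lowers the ECE by a positive constant, with high probability. When $\kappa\ge r^2$, this includes every Beta law.

### 3.3 Gaussian generative model

As in L. Zhang et al., let $z\mid y\sim N(y\theta^*,I_p)$ and $x=g(z)\in\mathbb R^d$. We say that $g$ has an *$L$-Lipschitz inverse* if $\|z-z'\|\le L\|g(z)-g(z')\|$ for all $z,z'$. Our learner never computes this inverse.

**Corollary 3.1.** *Theorem 3.1 applies to every Gaussian-like generative model with an $O(1)$-Lipschitz inverse and $d\le(2-\varepsilon)p$, for any fixed $\varepsilon>0$.*

For instance, take $\theta^*=re_1$ and let $g$ append to $z$ the features $(z_j^2-1)/\sqrt2$ for $2\le j\le0.99p$. These inputs have no density. The next theorem shows that the factor two is optimal.

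**Theorem 3.2.** *For all $r,\kappa>0$ there are Gaussian-like generative models, with $\theta^*=re_1$ and a $C^\infty$ generator having a $\sqrt2$-Lipschitz inverse, of each of the following kinds.*

*(a) $d=2p+1$, and $\mathrm{ECE}(t)=\mathcal W(t)+o_P(1)$ for every fixed rational $t\in[0,1/2]$.*

*(b) $d=4p+1$, and $\mathrm{ECE}(t_n)=\mathcal W(t_n)+o_P(1)$ for every deterministic sequence $t_n\in[0,1/2]$.*

Take $\kappa=r^2\ge80$. Then every Beta law helps in every model of Corollary 3.1. In model (a), every Beta law with rational parameters hurts. In model (b), every Beta law hurts.

**Intuition behind the results.** The score is a sum of inner products between data points. Suppose the data lie within $\epsilon$ of a grid of spacing $h$. Dimension ratio $\delta$ permits $\epsilon\approx h^{1/\delta}$. The inner products then lie close to a grid of spacing $h^2$, and that grid stays visible if $\epsilon\ll h^2$, that is, if $\delta<1/2$. The low-order digits of the confidence can then reveal whether the prediction is likely to be right. The proof of Theorem 3.1 shows that no structure of any kind survives when $\delta>1/2$.

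## 4 A Typical Mixing Strength Halves the Threshold

Theorem 3.2 treats rational and arbitrary strengths differently. For independent features we can show that this difference is real.

**Definition 4.1.** A Gaussian-like model has *independent features of exponent $\delta$* if:

- $w$ is independent of $y$ and has independent coordinates;
- coordinates $2,\dots,d$ share a law $\nu$ on $[-C,C]$, which may depend on $n$, with $\nu(I)\le C|I|^\delta$ for every interval $I$.

**Theorem 4.1.** *For independent features of exponent $\delta>1/4$,*
$$\int_0^{1/2}\mathbb E\,|\mathrm{ECE}(t)-\mathcal E(t)|\,dt\to0 .$$
*In particular, some deterministic sequence of Beta laws lowers the ECE by a positive constant with high probability. If $\kappa\le r^2$, it can be chosen so that the ECE tends to zero in probability.*

**Theorem 4.2.** *For all $r,\kappa>0$ and $\delta<1/2$, there is a model with independent features of exponent $\delta$ such that:*

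*(a) $\mathrm{ECE}(t)=\mathcal R(t)+o_P(1)$ for every fixed rational $t\in[0,1/2]$. If $\delta<1/4$, this holds for every deterministic sequence $t_n\in[0,1/2]$.*

*(b) Every temperature scaling of $\hat\theta_0$, even one chosen by an oracle, has ECE at least $\mathbb P(V<0)/2-o_P(1)$.*

Thus $1/4$ is the exact threshold for guaranteeing that some mixing law gives a non-vanishing gain. By Proposition 3.1(c), these examples have the largest possible limiting ECE. If $1/4<\delta<1/2$ and $\kappa\le r^2$, Mixup can calibrate them while temperature scaling cannot. The two methods differ only by the term $t\bar y\bar x$, whose norm is $O_P(n^{-1/2})$.

## 5 Extension to Binned Calibration Error

With coarse bins, no dimension assumption is needed.

**Theorem 5.1.** *In every Gaussian-like model, if $B=o(\sqrt n)$, then $\mathrm{ECE}_B(t_n)=\mathcal E(t_n)+o_P(1)$ for every deterministic sequence $t_n\in[0,1/2]$. The bins may depend on $S$.*

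The bound on $B$ cannot be relaxed.

**Theorem 5.2.** *For all $r,\kappa,\varepsilon>0$ there is a Gaussian-like model, defined along a subsequence of $n$, with the following property. For large $n$, with probability at least $1-\varepsilon$,*
$$|\mathrm{ECE}_B(t)-\mathcal R(t)|\le\varepsilon$$
*simultaneously for all $t\in[0,1/2]$ and all partitions into $B\ge\varepsilon\sqrt n$ equal bins.*

## 6 Conclusion and Discussion

The calibration benefit of Mixup extends well beyond Gaussian data. It ends at dimension ratio $1/2$ for rational strengths, at ratio $1/4$ for typical strengths with independent features, and at $\sqrt n$ bins when dimension is unrestricted.

We have not settled the endpoints. We also do not know whether Theorem 4.1 extends to general generators with $2p<d<4p$. Our counterexamples are worst-case constructions for the closed-form linear estimator, and those of Theorem 3.2 use extremely fine scales. They make no claim about neural networks, and by Theorem 5.1 a fixed number of bins would not detect them.

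# Appendix

## A Technical Details

Throughout, $n$ is sufficiently large.

### A.1 Common tools

Put $\omega=\bar y\,t/(1-t)$, so that $|\omega|\le|\bar y|$. Define
$$v=\frac{\hat\theta_t}{1-t}=\bar w+\omega\bar x=\frac1n\sum_i(1+\omega y_i)w_i,\qquad M=v^\top w .$$
Then $\hat p=s((1-t)|M|)$. When $M\ne0$, the prediction is correct exactly if $M>0$. Let $\Gamma(u)=1\{u>0\}-s((1-t)|u|)$. Up to an error of $\mathbb P(M=0\mid S)$,
$$\mathrm{ECE}(t)=\sup_{|\phi|\le1}\mathbb E[\phi(|M|)\Gamma(M)\mid S].\tag{1}$$

The density $f$ of $V$ satisfies $f(u)=e^{2\rho u}f(-u)$. Hence
$$\mathbb E[\Gamma(V)\mid|V|]=s(\rho|V|)-s((1-t)|V|),$$
which has constant sign. With $V$ in place of $M$, both (1) and all its binned versions therefore equal $|\mathbb E\Gamma(V)|=\mathcal E(t)$. So for the positive results on population ECE, it suffices to prove that the law of $M$ given $S$ converges to that of $V$ in total variation.

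**Lemma A.1.** *Given $S$ and the test label, the law of $(\theta^\top w,M)$ converges weakly in probability to that of $(U,V)$, uniformly in $t$.*

*Proof.* We have $\|\bar x\|=O_P(1)$, $\bar y=o_P(1)$, $\theta^\top\bar\xi=o_P(1)$ and $\|\mathbb Eww^\top\|_{\rm op}=O(1)$. So $M=\theta^\top w+\bar\xi^\top\xi+o_P(1)$, uniformly in $t$. By Taylor expansion and the moment conditions,
$$\mathbb Ee^{i\bar\xi^\top b}=e^{-\|b\|^2/2n}+o(1)\quad\text{uniformly for }\|b\|\le C\sqrt d .$$

We now use two copies, as in Diaconis and Freedman (1984). If $\xi'$ is an independent copy of the test noise, then $\mathbb E(\xi^\top\xi')^2=O(d)$. Thus $\|\xi\|^2/n\to\kappa$ and $\|\xi-\xi'\|^2/n\to2\kappa$ in probability. Let
$$\chi=\mathbb E[e^{i\tau_1\theta^\top\xi+i\tau_2\bar\xi^\top\xi}\mid S],\qquad\chi_0=e^{-(\tau_1^2r^2+\tau_2^2\kappa)/2}.$$
Integrating over $S$ first gives $\mathbb E\chi\to\chi_0$ and $\mathbb E|\chi|^2\to\chi_0^2$. Hence $\chi\to\chi_0$ in probability. ∎

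Call a point *regular* if $d/2\le\|\xi\|^2\le2d$. Let $\nu_\pm$ be the law of $\xi$ given regularity and $y=\pm1$. Under these laws every unit projection has bounded fourth moment and, by Cauchy–Schwarz, variance at least $1/2$.

Fix the test label and condition the test point to be regular. This changes its law by $o(1)$ in total variation. Let $\varphi$ be the resulting characteristic function of $M$ given $S$. Let $D$ be the difference of two independent such test noises, so $\|D\|^2\le8d$.

Let $\mathcal F$ record the training labels and which training points are regular. With high probability, the majority class contains at least $n/3$ regular points. Given $\mathcal F$, their noises are independent with a common law $\mu\in\{\nu_\pm\}$, and their coefficient in $v$ is $(1+|\omega|)/n$. On this event,
$$
\mathbb E[|\varphi(\tau)|^2\mid\mathcal F]=\mathbb E[e^{i\tau v^\top D}\mid\mathcal F]\le\Psi\Big(\frac{(1+|\omega|)\tau}n\Big),\qquad\Psi(u)=\mathbb E|\hat\mu(uD)|^{n/3}.\tag{2}
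$$
Let $X$ be the difference of two independent draws from $\mu$, so that $|\hat\mu(b)|^2=\mathbb E\cos(b^\top X)$.

**Lemma A.2.** *There is $c_0>0$ such that $\Psi(u)\le e^{-cn^2u^2}+Cn^{-2}$ for $|u|\le c_0/\sqrt d$.*

*Proof.* For $\|b\|\le\sqrt8c_0$ and small $c_0$,
$$|\hat\mu(b)|^2\le1-\|b\|^2/2+C\|b\|^4\le e^{-\|b\|^2/4}.$$
Also $\|D\|^2\ge d-2\xi^\top\xi'$ and $\mathbb E(\xi^\top\xi')^4\le Cd^2$. So $\|D\|^2\ge d/2$ except with probability $Cd^{-2}$. ∎

### A.2 Proof of Proposition 3.1

Part (a) holds pointwise in $V$. For (c), Jensen's inequality gives
$$|\mathbb E[1\{\hat y=y\}-\hat p]|\le\mathrm{ECE}(t)\le\mathbb E|1\{\hat y=y\}-\hat p|=\mathbb E[1-s((1-t)M)],$$
where the expectations are conditional on $S$. Now apply Lemma A.1.

For (b), put $a=1-t$. We have $\mathcal R'(t)=\mathbb E[Vs'(aV)]>0$, since $s'$ is even and $f(u)>f(-u)$ for $u>0$.

Similarly, $\mathcal W'(t)=\mathbb E[\operatorname{sgn}(U-aV)Vs'(aV)]$. Given $V=u$, the variable $U$ has law $N(b+\rho u,b)$, where $b=r^2(1-\rho)$. Put $\gamma=a-\rho$ and $F(u)=2\mathbb P(\sqrt bZ\le u)-1$. Pairing $u$ with $-u$ gives
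$$
\mathcal W'(t)=f(0)\int_0^\infty u\,s'(au)\,e^{-\frac{u^2}{2(r^2+\kappa)}}\big[e^{\rho u}F(b-\gamma u)-e^{-\rho u}F(b+\gamma u)\big]du .
$$
If $\gamma\le0$, the bracket is positive. Otherwise $0<\gamma\le b/r^2$. Since $F$ is odd, increasing, and concave on $[0,\infty)$,
$$F(b+\gamma u)\le(1+u/r^2)F(b),\qquad F(b-\gamma u)\ge(1-2u/r^2)F(b).$$
Using $1-e^{-x}\ge x/(1+x)$, the bracket is at least
$$F(b)\,ue^{\rho u}\Big[\frac{2\rho}{1+2\rho u}-\frac3{r^2}\Big].$$
For $x\ge0$ we have $e^{-2x}/2\le s'(x)\le2e^{-2x}$. Comparing with a Gamma law, the density on $(0,\infty)$ proportional to $u^2s'(au)e^{\rho u-u^2/(2(r^2+\kappa))}$ has mean at most $12/(2a-\rho)\le12/\rho$. By Jensen's inequality, $\mathcal W'(t)>0$ whenever $2\rho/25>3/r^2$. This holds because $\rho r^2\ge40$. ∎

### A.3 Proof of Theorem 3.1

After enlarging $L$, both $Y=X$ and $Y=D$ satisfy the bound of Definition 3.2. Therefore
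$$
\mathbb Ee^{-\|Y-a\|^2/\epsilon^2}\le\int_0^\infty e^{-\tau}\big(L\epsilon\sqrt{\tau/d}\big)^{\delta d}d\tau\le(L\epsilon)^{\delta d}.\tag{3}
$$
The function $\Psi$ is even. We bound it on three ranges beyond that of Lemma A.2.

**Step 1: high frequencies.** We claim that for some constant $u_0\ge2$,
$$\Psi(u)\le\mathbb E|\hat\mu(uD)|^2\le u^{-(\delta-1/2)d}\qquad(u\ge u_0).\tag{4}$$
Let $\mu_1(dx)=e^{\|x\|^2/2}\mu(dx)$, so $\mu_1\le e^d\mu$, and let $G\sim N(0,I_d)$. Then $\hat\mu(b)=\mathbb E\hat\mu_1(b+G)$, so
$$\mathbb E|\hat\mu(uD)|^2\le\mathbb E|\hat\mu_1(uD+G)|^2.$$
For $u\ge1$ we have $\|b\|^2/(8u^2)\le\|b-uD\|^2/4+2d$. By (3), the density of $uD+G$ at $b$ is thus at most
$$C^de^{-\|b\|^2/8u^2}\,\mathbb Ee^{-\|b-uD\|^2/4}\le C^du^{-\delta d}e^{-\|b\|^2/8u^2}.$$
A Gaussian integral and (3) also give
$$\int|\hat\mu_1(b)|^2e^{-\|b\|^2/8u^2}db\le C^du^d\,\mathbb Ee^{-2u^2\|X\|^2}\le C^du^{(1-\delta)d}.$$
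Hence $\mathbb E|\hat\mu(uD)|^2\le(Cu^{1-2\delta})^d$, which implies (4).

For the remaining frequencies, put $\eta=(\log n)^2/n$ and $\Lambda=\{b:|\hat\mu(b)|^2\ge1-\eta\}$. Then
$$\Psi(u)\le\mathbb P(uD\in\Lambda)+e^{-(\log n)^2/6}.$$
We show that the first term is at most $e^{-cd}$.

**Step 2: $(\log n)^2/\sqrt n\le u\le u_0$.** Let $j=\lceil u_0/u\rceil$, so that $j^2\eta\le1/2$. Since $1-\cos jx\le j^2(1-\cos x)$, the event $uD\in\Lambda$ implies $|\hat\mu(juD)|^2\ge1/2$. By (4) and Markov's inequality, this has probability at most $2u_0^{-(\delta-1/2)d}$.

**Step 3: $c_0/\sqrt d\le u\le(\log n)^2/\sqrt n$.** Here $\|uD\|\le A:=(\log n)^3$. Fix a small constant $\epsilon>0$. We claim that $\Lambda\cap\{\|b\|\le A\}$ lies within distance $c_0\epsilon$ of a subspace of dimension at most $d/2$.

Suppose not. Then we can greedily pick $b_1,\dots,b_k$ in this set, with $k=\lfloor d/2\rfloor+1$, each at distance more than $c_0\epsilon$ from the span of its predecessors. Put
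$$\sigma=\sqrt\eta/A,\qquad Y=X+\sigma G,\qquad\Phi(z)=\|z\|^2+\eta^{-1}\sum_{j\le k}(1-\cos b_j^\top z).$$
We have $\mathbb E\cos(b_j^\top Y)\ge(1-\eta)e^{-\eta/2}$, so $\mathbb E\Phi(Y)\le Cd$. Jensen's inequality gives $\mathbb Ee^{-\Phi(Y)}\ge e^{-Cd}$.

On the other hand, (3) bounds the density of $Y$ by $C^d\sigma^{-(1-\delta)d}$. In Gram–Schmidt coordinates, $b_j^\top z$ equals $\beta_jz_j$ plus a combination of earlier coordinates, with $\beta_j>c_0\epsilon$. Splitting the line into periods shows that, uniformly in $a\in\mathbb R$ and $\beta\ge c_0\epsilon$,
$$\int e^{-z^2-(1-\cos(\beta z+a))/\eta}\,dz\le C(1+\beta)\frac{\sqrt\eta}\beta\le C\sqrt\eta .$$
Integrating the coordinates in reverse order gives $\int e^{-\Phi}\le C^d\eta^{k/2}\le C^d\eta^{d/4}$. Comparing the two bounds on $\mathbb Ee^{-\Phi(Y)}$ and taking $d$-th roots,
$$1\le C\sigma^{-(1-\delta)}\eta^{1/4}=CA^{1-\delta}\eta^{(2\delta-1)/4}\to0 .$$
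This contradiction proves the claim.

Consequently, $uD\in\Lambda$ forces $D$ to lie within $\epsilon\sqrt d$ of that subspace. Its ball of radius $\sqrt{8d}$ has an $\epsilon\sqrt d$-net with at most $(7/\epsilon)^{d/2}$ points. Since $\delta>1/2$, for small enough $\epsilon$,
$$\mathbb P(uD\in\Lambda)\le(7/\epsilon)^{d/2}(2L\epsilon)^{\delta d}\le e^{-d}.$$

**Conclusion.** Steps 2 and 3 give $\Psi\le n^{-10}$ on $[c_0/\sqrt d,u_0]$. Together with Lemma A.2 and (4), this shows that on the event in (2), for every fixed $T$,
$$\mathbb E\Big[\int_{|\tau|\ge T}|\varphi(\tau)|\,d\tau\,\Big|\,\mathcal F\Big]\le\int_{|\tau|\ge T}e^{-c\tau^2}d\tau+o(1).$$
Lemma A.1 handles $|\tau|\le T$. So $\varphi$ converges in $L^1(\mathbb R)$, in probability, to the characteristic function of $V$. The densities therefore converge uniformly, and Scheffé's lemma gives convergence in total variation. ∎

**Proof of Corollary 3.1.** The preimage of a ball of radius $\epsilon\sqrt d$ lies in a ball of radius $R=2L\epsilon\sqrt d$ in $\mathbb R^p$. That ball has Gaussian measure at most $(eR^2/p)^{p/2}\le(C\epsilon)^p$. So the model has dimension ratio $1/(2-\varepsilon)$. ∎

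### A.4 A lattice lemma

Fix a prime $m\in(2n,4n)$ and scales $\zeta,\epsilon\in(0,1]$.

**Lemma A.3.** *Suppose each example carries an integer tag $\ell\in[-n,n]$ with the following properties.*

- *$\max_j\mathbb P(\ell=j\mid y)\to0$.*
- *With probability $1-o(1/n)$, we have $\|x\|_\infty\le n$, and $x$ is within $\epsilon$ of $\zeta(m\mathbb Z^d+\ell e_1)$ in the sup norm.*
- *$\mathbb E|\mathbb P(y=1\mid x)-\pi(\ell)|\to0$ for functions $\pi=\pi_n$ into $[0,1]$ with $\pi(-j)=1-\pi(j)$.*

*Assume either that $t$ is a fixed rational and $\epsilon\le\zeta^2n^{-7}$, or that $t=t_n$ is any deterministic sequence and $\epsilon\le\zeta^4n^{-13}$. Then*
$$\mathrm{ECE}(t)=\mathbb E\big[\,|\mathbb P(y=1\mid x)-s(\hat\theta_t^\top x)|\ \big|\ S\big]+o_P(1).$$
*The same holds uniformly over all positive rescalings of $\hat\theta_t$.*

*Proof.* Let $\omega_0=t/(1-t)$. There are coprime integers $a$ and $b\ge1$ with
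$$|b\omega_0-a|+b\epsilon\le\zeta^2n^{-6}.$$
In the first case take $a/b=\omega_0$. In the second, apply Dirichlet's approximation theorem with denominators up to $2n^6/\zeta^2$.

Let $J=\sum_iy_i$. Then
$$n^2b\,\zeta^{-2}v^\top x=\zeta^{-2}\sum_i(nby_i+b\omega_0J)\,x_i^\top x .$$
With probability $1-o(1)$, all $n+1$ points satisfy the second hypothesis. Replace each by its nearby lattice point, and replace $b\omega_0$ by $a$. The right side changes by at most $C\zeta^{-2}n^5(b\epsilon+|b\omega_0-a|)=O(1/n)$. It becomes an integer congruent modulo $m$ to $N\ell$, where
$$N=\sum_i(nby_i+aJ)\ell_i .$$

With high probability, $J\ne0$ and both labels occur. The coefficients $aJ\pm nb$ then cannot both vanish modulo $m$, since $m$ would divide both $a$ and $b$. Given the labels, the tags are independent, and their possible values are distinct modulo $m$. The first hypothesis therefore gives $\mathbb P(N\equiv0)=o(1)$.

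Now $|M|=\hat y\,v^\top x$. Rounding $n^2b\zeta^{-2}|M|$ and multiplying by $N^{-1}$ modulo $m$ recovers $\hat y\ell$, except with probability $o(1)$. So $\mathbb P(\hat y=y\mid x)$, which is $L^1$-close to $\pi(\hat y\ell)$, is $L^1$-close to a function of $|M|$. It is therefore $L^1$-close to its conditional expectation given $|M|$. Under any positive rescaling, $\hat p$ is an injective function of $|M|$. Thus the ECE equals $\mathbb E[|\mathbb P(\hat y=y\mid x)-\hat p|\mid S]+o_P(1)$, which is the stated expression. ∎

### A.5 Proof of Theorem 3.2

The generator writes low-order digits of $z$ into the extra features. Let $R=2$ for (a) and $R=4$ for (b). Take $p=\lfloor\kappa n/R\rfloor$, $d=Rp+1$, and an odd integer $Q\in[n^{20},n^{20}+1]$. Put
$$q=Q^p,\qquad h=\sqrt{12}/q,\qquad\zeta=h/m,\qquad\epsilon_0=h/(q^{R-1}Q).$$

**Construction.** Round $z_j$ to the nearest $z_j^\circ\in\epsilon_0\mathbb Z$. There is a unique expansion
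$$z_j^\circ=h\Big(b_{j0}+\sum_{l=1}^{R-1}\frac{b_{jl}}{q^l}+\frac{c_j}{q^{R-1}Q}\Big)$$
in integers with $|b_{jl}|<q/2$ for $l\ge1$ and $|c_j|<Q/2$. Define
$$\psi(z)=h\Big((b_{jl})_{j\le p,\ 1\le l<R},\ \sum_jc_jQ^{j-1}\Big)\in\mathbb R^{d-p}.$$

The value $\psi(z)$ determines all digits except $b_0=(b_{j0})_j$. So $z^\circ-hb_0=H(\psi(z))$ for an odd map $H$ from the finite range of $\psi$ to $[-h/2,h/2]^p$. The part of $H$ involving the $b_{jl}$ is linear, with norm at most $2/q$. The rest varies by at most $\sqrt p\,h/q$, while distinct values of $\psi$ are at least $h$ apart. Hence $H$ is 1-Lipschitz.

Extend $H$ by Kirszbraun's theorem, project its values onto the cube, take the odd part, and mollify. This gives a smooth, odd, 1-Lipschitz map into the cube, within $\epsilon_0$ of the original on the range of $\psi$. We still call it $H$.

Let $\ell(z_1)$ be the nearest integer to $\sqrt n z_1$, clipped to $[-n,n]$. Both $\psi$ and $\ell$ are bounded, and they are odd and locally constant off a closed null set. Mollify them with a nonnegative even kernel so narrow that the results $\tilde\psi,\tilde\ell$ agree with $\psi,\ell$ with probability at least $1-e^{-n}$. Define the smooth odd map
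$$g(z)=\big(z+\zeta\tilde\ell(z_1)e_1-H(\tilde\psi(z)),\ \tilde\psi(z)\big).$$

**Lipschitz inverse.** If $g(z)=(x',x'')$, then $x'+H(x'')=z+\zeta\tilde\ell(z_1)e_1$. The left side is $\sqrt2$-Lipschitz in $(x',x'')$. The right side does not decrease distances in $z$, because $\tilde\ell$ is nondecreasing.

**The model is Gaussian-like.** Since $g$ is odd, $w=g(yz)$ is independent of $y$, with $yz\sim N(re_1,I_p)$. Given its digits $b_0$, the vector $yz$ lies in a cube of side $h$. On cubes meeting $[-n,n]^p$, its density varies by a factor $1+O(n^2h)$. Under the uniform law on a cube, $\psi$ is exactly uniform on its range.

Let $\tilde w$ consist of an $N(re_1,I_p)$ vector and an independent uniform vector in $[-\sqrt3,\sqrt3]^{d-p}$. By the preceding paragraph, we can couple $w$ and $\tilde w$ so that $\|w-\tilde w\|_\infty\le2h$ with probability $1-O(e^{-n})$. Both norms have eighth moments polynomial in $n$, so $\mathbb E\|w-\tilde w\|^4\to0$. Definition 3.1 transfers from $\tilde w$ to $w$, with $\theta=\mathbb Ew$ and $\|\theta-re_1\|\to0$.

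**The ECE.** When $\tilde\psi=\psi$ and $\tilde\ell=\ell$, the input is within $2\epsilon_0$ of $\zeta(m\mathbb Z^d+\ell e_1)$. Also $\epsilon_0\le(4n\zeta)^Rn^{-20}$. Because $g$ is injective, $\mathbb P(y=1\mid x)=s(rz_1)$. So Lemma A.3 applies with $\epsilon=2\epsilon_0$ and $\pi(j)=s(rj/\sqrt n)$. It gives
$$\mathrm{ECE}(t)=\mathbb E\big[\,|s(ryz_1)-s((1-t)M)|\ \big|\ S\big]+o_P(1).$$
Since $ryz_1=\theta^\top w+o_P(1)$, Lemma A.1 finishes the proof. ∎

### A.6 Proof of Theorem 4.1

We use the following case of Theorem 1.5 of Orponen, de Saxcé and Shmerkin (2023).

> Let $s_1,s_2,s_3\in(0,1)$ have sum greater than 1, and let $L\ge1$. There are $\tau_0,T_0>0$ with the following property. Suppose $T\ge T_0$, and $X_1,X_2,X_3\in[-1,1]$ are independent with $\mathbb P(X_j\in I)\le L|I|^{s_j}$ for all intervals of length at least $1/T$. Then $|\mathbb Ee^{2\pi iTX_1X_2X_3}|\le T^{-\tau_0}$.

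Their hypothesis is that the $s_j$-energies at scale $1/T$ are at most a small power of $T$. Under the condition above, these energies are $O(L\log T)$.

We may assume $\delta<1/2$. Let $t$ be uniform on $[0,1/2]$ and independent of $S$. In this proof, $\varphi$ is the characteristic function of $M$ given $(S,t)$, without truncation. Let $D,D'$ be independent scalars, each a difference of two draws from $\nu$. Put
$$F(u)=\mathbb E|\hat\nu(uD)|^2=\mathbb Ee^{iuDD'},\qquad G(u)=\big(\mathbb E|\hat\nu(uD)|^{2\lfloor n/3\rfloor}\big)^l,\qquad l=\lfloor(d-1)/2\rfloor .$$
Then $G$ is a nonnegative characteristic function, and $G\le F^l$.

Condition on labels with $n^{-3/4}\le|\bar y|\le1/3$, an event of high probability. Each class then has at least $n/3$ points. Applying Cauchy–Schwarz in each of the coordinates $2,\dots,d$ gives
$$\mathbb E[|\varphi(nu)|^2\mid t]\le G((1+\omega)u)\,G((1-\omega)u).\tag{5}$$

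**Step 1: unit intervals.** The law $\nu$ is bounded and its variance tends to one. So $\mathbb P(|D|\ge1)\ge c$, and $|\hat\nu(uD)|^2\le e^{-cu^2D^2}$ for $|u|\le c_1$, a small constant. Hence
$$G(u)\le\big(1-c\min(1,nu^2)\big)^l\le e^{-cn^2u^2}+e^{-cn}\qquad(|u|\le c_1).\tag{6}$$
The function $k(u)=(1-|u|/c_1)_+$ has a nonnegative Fourier transform. Since $G$ is a characteristic function, for every $a$,
$$\int G(u)k(u-a)\,du\le\int G(u)k(u)\,du\le C/n.$$
So $G$ has integral at most $C/n$ over every unit interval.

**Step 2: few intervals matter.** Fix $1-2\delta<\gamma_0<\gamma<1/2$, which is possible because $\delta>1/4$. We claim that for some $\sigma>0$ and all $R\ge R_0$, uniformly in $n$, every 1-separated set $\Lambda\subset[R,8R]$ on which $F\ge R^{-\sigma}$ has at most $R^\gamma$ points.

Suppose $\Lambda$ is larger. Choose a closed interval $I$ of length $T\ge1$ that maximizes $\#(\Lambda\cap I)/T^{\gamma_0}$. The maximum is at least $cR^{\gamma-\gamma_0}$, and $\#(\Lambda\cap I)\le2T$. So $T\ge cR^{\gamma-\gamma_0}$.

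Let $u,u'$ be independent and uniform on $\Lambda\cap I$. By maximality, $(u-u')/T$ gives mass at most $|J|^{\gamma_0}$ to each interval $J$ with $|J|\ge1/T$. Apply Cauchy–Schwarz, and then the quoted theorem with exponents $\gamma_0,\delta,\delta$ after rescaling $D,D'$ by a constant:
$$R^{-2\sigma}\le|\mathbb Ee^{iuDD'}|^2\le\mathbb Ee^{i(u-u')DD'}\le CT^{-\tau_0}.$$
This fails for large $R$ if $2\sigma<\tau_0(\gamma-\gamma_0)$, which proves the claim.

The set $\{F\ge R^{-\sigma}\}\cap[R,8R]$ is thus covered by $R^\gamma$ intervals of length 2. On the rest of $[R,8R]$ we have $G\le R^{-\sigma l}$. Using Step 1, which alone handles $R\le R_0$, we obtain
$$\int_R^{8R}G\le CR^\gamma/n\qquad(R\ge c_1/4).\tag{7}$$

**Step 3: averaging over the strength.** The variable $\omega$ has density at most $2/|\bar y|\le2n^{3/4}$, and $|\omega|\le1/3$. For $u\in[2R,4R]$, the map $(u,\omega)\mapsto((1+\omega)u,(1-\omega)u)$ is injective into $[R,8R]^2$, with Jacobian of modulus $2u$. By (5) and (7),
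$$\mathbb E\int_{2Rn}^{4Rn}|\varphi(\tau)|^2d\tau\le\frac{Cn^{7/4}}R\Big(\frac{R^\gamma}n\Big)^2=Cn^{-1/4}R^{2\gamma-1}.$$
Summing over dyadic $R$ shows that the range $|\tau|\ge c_1n/2$ contributes $O(n^{-1/4})$. Bounds (5) and (6), with Lemma A.1, handle the smaller frequencies.

So $\varphi$ converges in $L^2(\mathbb R)$, in probability, to the characteristic function of $V$. By Plancherel's theorem the densities converge in $L^2$. Being probability densities, they also converge in $L^1$. This proves the displayed limit.

Finally, by Markov's inequality there are deterministic $t_n\in(0,1/2)$ with $t_n\to\min(1-\rho,1/2)$ and $\mathbb E|\mathrm{ECE}(t_n)-\mathcal E(t_n)|\to0$. Proposition 3.1(a) and (c) give the remaining claims. ∎

### A.7 Proof of Theorem 4.2

Let $q$ be an odd integer of order $n^A$. Put $h=\sqrt{12}/q$, $\zeta=h/m$ and $\epsilon=h^{1/\delta}$. For a large constant $A$ we have $\epsilon\le\zeta^2n^{-7}$, and also $\epsilon\le\zeta^4n^{-13}$ if $\delta<1/4$.

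Take $x=yw$, where $w=hb+\zeta\ell'e_1+\epsilon u$. The following variables are independent of each other and of $y$:

- $hb_1$ is an $N(r,1)$ variable rounded to $h\mathbb Z$;
- $b_2,\dots,b_d$ are uniform on the integers in $(-q/2,q/2)$;
- $\ell'$ is uniform on $\{1,\dots,n\}$;
- $u$ is uniform on $[-1,1]^d$.

The coordinates are independent, with variances tending to one and bounded fourth moments. The first tends in law to $N(r,1)$ and the others are centered. So the model is Gaussian-like.

If $|I|\le h$, then $\nu(I)\le Ch\min(1,|I|/\epsilon)\le Ch(|I|/\epsilon)^\delta=C|I|^\delta$. If $|I|>h$, then $\nu(I)\le C\min(1,|I|)$. So the features have exponent $\delta$.

The input determines the tag $\ell=y\ell'$, whose sign is $y$. Lemma A.3 applies with $\pi(j)=(1+\operatorname{sgn}j)/2$ and gives
$$\mathrm{ECE}(t)=\mathbb E[1-s((1-t)M)\mid S]+o_P(1).$$
Lemma A.1 yields (a). At $t=0$ and any temperature, the corresponding integrand is at least $1/2$ on $\{M<0\}$. This yields (b). ∎

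### A.8 Proof of Theorem 5.1

Condition the test point as in A.1. Let $W$ be independent, with characteristic function $(1-|\tau|)_+$. Put $T=c_0n/(2\sqrt d)$ and $M'=M+W/T$.

The characteristic function of $M'$ vanishes outside $[-T,T]$. By (2), Lemma A.2 and Lemma A.1, it converges in $L^1$, in probability, to that of $V$. So the density $f_n$ of $M'$ converges to $f$ uniformly and in $L^1$.

The bins and the sign of the margin cut the line at no more than $2B$ points. For any $A>0$, the segment from $M$ to $M'$ contains a cut point with probability at most
$$\mathbb P(|W|>A)+4AB\|f_n\|_\infty/T .$$
Since $B=o(T)$, this probability is $o_P(1)$ on letting $A$ grow slowly. Otherwise $M$ and $M'$ share a bin, and $|\Gamma(M)-\Gamma(M')|\le\min(1,|W|/T)$. Replacing $M$ by $M'$, and then by $V$, therefore changes the binned ECE by $o_P(1)$. For $V$ it equals $\mathcal E(t)$. ∎

### A.9 Proof of Theorem 5.2

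Fix a large integer $k$. Let $d=1+k4^j$ and $n=\lfloor d/\kappa\rfloor$, with $j\to\infty$. Split the last $d-1$ coordinates into $k$ blocks, each indexed by $\mathbb F_2^{2j}$.

To draw a vector $\eta\in\mathbb R^{d-1}$, choose a uniform block and a uniform polynomial $P$ of degree at most two over $\mathbb F_2$. Fill that block with $\sqrt k(-1)^{P(a)}$ and put zeros elsewhere. The signs are 4-wise independent, because the second-order Reed–Muller code has dual distance 8 (MacWilliams and Sloane, 1977). So $\eta$ is centered and isotropic, $\|\eta\|^2=d-1$, and its unit projections have fourth moments at most $3k$.

For any such $P$,
$$\Big(\sum_a(-1)^{P(a)}\Big)^2=\sum_b\sum_a(-1)^{P(a)+P(a+b)}.$$
Each inner exponent is affine in $a$, so each inner sum is $0$ or $\pm4^j$. Hence $2^j$ divides $\sum_a(-1)^{P(a)}$. All inner products between draws of $\eta$ therefore lie in $k2^j\mathbb Z$.

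Put $\Delta=k2^j/n\sim\sqrt{k\kappa/n}$. Let $ru$ be an independent copy of $U$ rounded to $\Delta(\mathbb Z+1/4)$. Take $w=(u,\eta)$, independent of $y$. This model is Gaussian-like. The rounding error is periodic with mean zero, so integration by parts gives $\mathbb Eu=r+O(\Delta^2)$.

The variable $M_*=ru+\bar\eta^\top\eta$ lies in $\Delta(\mathbb Z+1/4)$, and
$$\sup_t|M-M_*|\le e:=|\bar u-r|\,|u|+|\bar y|\,|\bar x^\top w| .$$
By Cauchy–Schwarz, $\mathbb Ee\le C/\sqrt n$ for large $n$. Also $\mathbb EM_*^2\le C$. Both constants are independent of $k$.

Call a test point *good* if $e\le\Delta/8$ and $|M_*|\le A$. It fails to be good with probability at most $C/\sqrt k+C/A^2$. For a good point, the fractional part of $|M|/\Delta$ lies in $[1/8,3/8]$ if the prediction is right, and in $[5/8,7/8]$ if it is wrong. The confidences of a right and a wrong good point thus differ by at least $s'(A+1)\Delta/8$.

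Choose $A$ large, and then $k$ large. This gap then exceeds $1/(2\varepsilon\sqrt n)$, so no bin contains good points of both kinds. By Markov's inequality, with probability at least $1-\varepsilon/2$ over $S$, the test point is good with probability at least $1-\varepsilon/4$. On that event, for all $t$ and all $B\ge\varepsilon\sqrt n$,
$$\big|\mathrm{ECE}_B(t)-\mathbb E[1-s((1-t)M)\mid S]\big|\le\varepsilon/2 .$$
By Lemma A.1, the conditional expectation converges in probability to $\mathcal R(t)$, uniformly in $t$. ∎
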